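\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[square]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Regret Minimization in Factored MDPs\\ with Known Rules and Unknown Scopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far domain knowledge can lower the cost of structure learning in non-episodic factored Markov decision processes (FMDPs).
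With $n$ factors and scopes of size $m$, the regret bound of Rosenberg and Mansour [2021] grows with $\binom nm$.
We let the learner know the \emph{rule} by which a factor combines its parents, but not which factors are the parents.
For every fixed rule and a constant number of such factors, we prove that the minimax regret for large $T$ is $\widetilde\Theta(\sqrt{DNT})$, where $D$ is the diameter and $N$ is the non-redundancy of the rule, a parameter from constraint satisfaction.
We then classify all rules that ignore inactive parents: regret polynomial in $n$, with an exponent independent of $m$, is possible if and only if the rule is computed by a finite $p$-group.
For any other rule and any $C$, there is a scope size at which the regret is linear for $n^C$ steps, even in deterministic FMDPs of diameter $3$.
The proof uses a new construction that writes OR as a disjoint sum of two Boolean functions of sublinear degree modulo two different primes.
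\end{abstract}

\section{Introduction}

Reinforcement learning in a large state space is feasible only if the environment has structure.
In a factored Markov decision process (FMDP; \citealp{boutilier}), a state-action pair consists of $n$ factors, and the next value of each state factor depends on $m$ of them, called its parents or its \emph{scope}.
When the scopes are given, the regret can be made polynomial in the size of the transition tables \citep{osband,xu,tian,chen}.

Unknown scopes were studied by \citet{strehl} and \citet{diuk} in terms of sample complexity.
\citet{rm} gave the first regret bound, $\widetilde O\bigl(\binom nm dD\sqrt{W^{2m+1}T}\bigr)$, for $d$ state factors of size $W$ and diameter $D$.
They asked whether the factor $\binom nm$ is needed, and suggested that domain knowledge, such as a compact representation by decision trees, could make it much smaller.

In this paper we determine how much smaller it can be.
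We assume that the local mechanism is known and the wiring is not.
For example, the learner may know that a server's failure probability depends only on whether some neighbor is down, without knowing the neighbors.
We call such a mechanism a \emph{rule}, and prove matching lower and upper bounds for every fixed rule (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
The factor $\binom nm$ is replaced by the square root of the rule's \emph{non-redundancy}.
This gives $n^{1/2}$ for parity, $n^{\rho/2}$ for a decision tree of depth $\rho$, and $n^{m/2}$ for the server rule above, which is as bad as having no rule at all.

Our main result identifies the rules that keep $m$ out of the exponent (Theorem~\ref{thm:dichotomy}).
Consider any rule that is defined for every number of parents and ignores inactive ones.
It allows polynomial regret \textbf{if and only if it is computed by a finite $p$-group}.
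Counting the active parents modulo $8$ or $9$ is therefore easy, while counting them modulo $6$ is hard.
The hard side needs no symmetry or computability assumption, and holds even if a single scope is the only thing the learner does not know.

Non-redundancy was introduced by \citet{bck}.
It governs the sparsification of constraint satisfaction problems \citep{bg}, and can grow with any rational exponent that is at least one \citep{bgjlw}.
Its value is open even for some symmetric predicates of small arity \citep{sv}.
It is a form of the star number of \citet{hy}, which has been used to bound the complexity of bandit problems \citep{foster}.
General bounds for average-reward learning rely instead on eluder-type dimensions \citep{he}.
These correspond to \emph{chain length}, a parameter that can be larger \citep{bgp}.

The classification draws on programs over groups \citep{bst} and on the representation of OR modulo composite numbers by \citet{bbr}.
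The latter underlies the set systems of \citet{grolmusz} and the sparsification lower bounds of \citet{jp}.
It does not suffice here, and we strengthen it in Lemma~\ref{lem:split}.
To our knowledge, this lemma, the classification and the link between structure learning and non-redundancy are new.

Our results are statistical.
The algorithm serves to show that the lower bounds are tight, and we do not claim that it is oracle-efficient.
We also leave open the optimal dependence on the number of factors whose scope is unknown; our upper bound is linear in it.

\section{Preliminaries}

An MDP $M$ has finite state and action spaces $S$ and $A$, a transition function $P$, and rewards in $[0,1]$ with mean $r(s,a)$.
At time $t$ the learner sees $s^t$, plays $a^t$ and receives $r^t$.
We write $x^t=(s^t,a^t)$.
The \emph{diameter} is the maximum, over $s\ne s'$, of the least expected time in which a policy reaches $s'$ from $s$.
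If it is at most $D$, where $D\ge1$, then the optimal gain $\lambda^\star(M)$ does not depend on the initial state, and there is $h:S\to[0,D]$ with
\begin{equation}\label{eq:bellman}
\lambda^\star(M)+h(s)=\max_{a\in A}\bigl\{r(s,a)+Ph(s,a)\bigr\}\qquad\forall s\in S,
\end{equation}
where $Ph(x)=\sum_{s'}P(s'\mid x)h(s')$ \citep{puterman,regal}.
Let $\pi_M$ be a policy attaining the maximum.
The regret is $\Reg=\sum_{t=1}^T(\lambda^\star(M)-r^t)$.
We write $[k]=\{1,\dots,k\}$, and a tilde hides logarithmic factors.

\subsection{Factored MDPs with Known Rules}

Fix an alphabet $\Sigma\supseteq\{0,1\}$ of size $W$.
In an FMDP, $S\times A=X_1\times\dots\times X_n$ with $X_i\subseteq\Sigma$, the first $d$ factors form the state, and $P(s'\mid x)=\prod_{i=1}^dP_i(s'[i]\mid x)$.
The reward is an average of reward factors with values in $[0,1]$.
For a tuple $Z$ of distinct indices in $[n]$, let $x[Z]$ be the corresponding tuple of entries of $x$.

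\begin{definition}
A \emph{rule} is a map $f:\Sigma^m\to[k]$, whose values are called labels.
State factor $i$ \emph{follows} $f$ if there are a scope $Z_i$, which is an $m$-tuple of distinct indices, and a table $\theta_i$, which assigns a distribution on $X_i$ to each label, such that
\[
P_i(\cdot\mid x)=\theta_i\bigl(f(x[Z_i])\bigr).
\]
\end{definition}

A set $U$ of $u$ state factors is \emph{hidden}: they follow $f$ with unknown scopes and tables.
The learner knows $f$, the set $U$, the rewards and the transitions of the other factors.
We call this information the \emph{known part}, and do not restrict its scopes.
The case $u=d$ is allowed.
An injective $f$ gives the unrestricted tables of \citet{rm}.
If the scopes were revealed, only $k$ distributions per hidden factor would remain to be learned, however large $m$ is.

\section{Structure Learning and Non-Redundancy}

A wrong scope can be ruled out only at inputs where it predicts differently from the true one.
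Structure learning is therefore expensive when many scopes can be probed one at a time.

\begin{definition}
A \emph{test} is a pair $(Z,B)$ of a scope and a set $B\subseteq[k]$.
It \emph{fires} at $x\in\Sigma^n$ if $f(x[Z])\in B$.
A family of tests is \emph{non-redundant} if each member has a \emph{witness} $x$ at which it fires and no other member does.
The largest size of such a family is denoted $N_f(n)$.
\end{definition}

This is the non-redundancy of the constraint language $\{f^{-1}(B):B\subseteq[k]\}$, without repeated variables in a constraint.
The next two lemmas adapt standard tools for estimating it \citep{jp,bg,bgjlw}.
We say that a finite group $G$ \emph{computes} $f$ if there are maps $\sigma:\Sigma\to G$ and $\varphi:G\to[k]$ with $f(v_1,\dots,v_m)=\varphi(\sigma(v_1)\cdots\sigma(v_m))$.
A $p$-group is a group whose order is a power of a prime $p$.

\begin{lemma}\label{lem:nrd-upper}
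(a) If the label of every input is determined by some $\rho\le m$ of its entries, then $N_f(n)\le\binom n\rho W^\rho$.

(b) If a $p$-group $G$ computes $f$, then the indicator of every test is a sum, over $\F_p$, of functions of fewer than $|G|$ coordinates.
Consequently, $N_f(n)\le(nW)^{|G|-1}$.
\end{lemma}

\begin{proof}
(a) Each witness contains an assignment to $\rho$ coordinates that forces its test to fire.
No other witness of the family contains this assignment.

(b) The ideal of $\F_p[G]$ spanned by $\{g-1:g\in G\}$ is nilpotent, by a classical property of $p$-groups.
It has dimension $|G|-1$, so its $|G|$-th power is zero.
In the expansion of $\prod_j(1+(\sigma(v_j)-1))$, all terms that involve $|G|$ or more positions therefore vanish.
Applying the linear functional that extends $g\mapsto\ind{\varphi(g)\in B}$ proves the first claim.
The indicators of a non-redundant family are linearly independent, and they lie in a space of dimension $\sum_{j<|G|}\binom nj(W-1)^j\le(nW)^{|G|-1}$.
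\end{proof}

\begin{definition}
For $1\le c\le L$, a \emph{$c$-local program on $L$ bits} is a map $\omega:\{0,1\}^L\to\Sigma^m$ in which each coordinate $\omega_j$ depends only on a set $I_j$ of $c$ bits.
It is \emph{isolating} for $f$ if $f(\omega(v))\ne f(\omega(0))$ for all $v\neq0$.
\end{definition}

\begin{lemma}\label{lem:program}
If $f$ has a $c$-local isolating program on $L$ bits, then $N_f(mg^c)\ge g^L$ for every integer $g\ge2$.
In particular, $N_f(n)=\Omega(n^{L/c})$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Index the coordinates by pairs $(j,\beta)$ with $j\in[m]$ and $\beta\in[g]^{I_j}$.
For $a,b\in[g]^L$ define
\begin{equation}\label{eq:family}
Z_b=\bigl((j,b[I_j])\bigr)_{j\in[m]},\qquad
x_a[(j,\beta)]=\omega_j\bigl((\ind{a_i\ne\beta_i})_{i\in I_j}\bigr).
\end{equation}
Then $x_a[Z_b]=\omega\bigl((\ind{a_i\ne b_i})_{i\in[L]}\bigr)$.
So the test $(Z_b,\{f(\omega(0))\})$ fires at $x_a$ exactly when $a=b$.
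\end{proof}

\section{The Level Sampling Algorithm}

Algorithm~\ref{alg:ls} works with a finite net $\cM$ of the FMDPs that agree with the known part and have diameter at most $D$.
It divides the net into levels by optimal gain,
\[
\cM_j=\{M\in\cM:1-j\epsilon<\lambda^\star(M)\le1-(j-1)\epsilon\},
\]
and visits them starting from the most optimistic one.
Within a level it samples a model and follows its optimal policy until the rewards fall short of the model's prediction.
We then say that the episode \emph{fails}.
Sampling from a tempered posterior that favors optimistic models is used by \citet{az}, and reward tests of this kind by \citet{maillard}.
The net and the parameters $\epsilon,\kappa,K$ are given in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Level Sampling}\label{alg:ls}
\begin{algorithmic}
\STATE {\bfseries Input:} $T$, $D$, $N_f(n)$ and the known part. Stop as soon as $T$ steps have been played.
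\FOR{$j=1,\dots,\lfloor1/\epsilon\rfloor+1$ with $\cM_j\ne\emptyset$}
\STATE Set $w(M)\gets1$ for all $M\in\cM_j$.
\FOR{$K$ episodes}
\STATE Draw $M\in\cM_j$ with probability proportional to $w(M)$ (arbitrarily if all weights are $0$).
\STATE Play $\pi_M$ until the $\tau$ steps of this episode satisfy $\sum_t(\lambda^\star(M)-r(x^t))>\sqrt{\kappa D\tau}$.
\STATE Multiply each $w(M')$ by the fourth root of the likelihood of these transitions under $M'$.
\ENDFOR
\ENDFOR
\STATE Play arbitrarily in any remaining steps.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

The following bound is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
In every FMDP of diameter at most $D$ whose $u$ hidden factors follow $f$, Level Sampling guarantees
\[
\E[\Reg]=\widetilde O\Bigl(u\sqrt{k(m+kW)\,D\,N_f(n)\,T}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
A failed episode is likely to carry a constant amount of evidence against the sampled model.
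Now draw many models independently, each with its own episode.
If an episode carries evidence against its own model and almost none against the others, then one of its steps is a witness for a test.
This can happen for only $\widetilde O(ukN_f(n))$ of the models.
By symmetry, a typical failure then also lowers the weight of the models that were not sampled, which limits the number of failures at the true level.
At higher levels no learning argument is needed, because a model that promises too much fails before it causes much regret.
\end{proof}

\section{Lower Bound}

The next theorem, proved in Appendix~\ref{app:lower}, applies to every rule.

\begin{theorem}\label{thm:lower}
Let $200\le N\le N_f(n-2)$, $D\ge40$ and $T\ge DN^3$.
There is a known part with $n-2$ action factors and two binary state factors, one of them hidden, such that every algorithm has
\[
\E[\Reg]\ge10^{-4}\sqrt{DNT}
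\]
in some FMDP with this known part and diameter at most $D$.
All scopes have size at most $\max\{m,2\}$.
\end{theorem}

One test from a non-redundant family slightly raises the rate of a rare and valuable signal.
The learner can choose any action, including actions that fire many tests at once.
However, known reward factors charge for each fired test, so probing in parallel does not reduce the cost.

If $n\ge4m$, the two least used coordinates appear in at most half of the tests of any family, and hence $N_f(n-2)\ge N_f(n)/2$.
The two theorems therefore match, in the worst case over known parts.

\begin{corollary}\label{cor:rates}
Fix a non-constant rule $f$ and a bound on $u$.
For large $n$, $D\ge40$ and $T\ge DN_f(n)^3$, the minimax regret is $\widetilde\Theta(\sqrt{DN_f(n)T})$.
Moreover, $N_f(n)=\Theta(n^\rho)$ in the following cases.
\begin{center}
\begin{tabular}{ll}
\hline
Rule & $\rho$\\
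\hline
Unrestricted table & $m$\\
Leaf reached in a decision tree (no input read twice on a path) & depth of the tree\\
Whether at least $t$ of $m$ bits equal $1$, for $1\le t\le m$ & $\max\{t,m-t+1\}$\\
Number of ones modulo a prime power $q\le m+1$ & $q-1$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
A non-constant rule has an isolating program on one bit, so $N_f(n)\to\infty$ and Theorem~\ref{thm:lower} applies.
The upper bounds in the table follow from Lemma~\ref{lem:nrd-upper}, using part (b) for the last row.
For the lower bounds we give $1$-local isolating programs on $\rho$ bits.
In a tree, take a deepest path, and let the $i$-th input on it follow the path if $v_i=0$ and leave it otherwise.
An unrestricted table is a complete tree.
For the threshold, use $t$ inputs $1-v_i$ padded with zeros, or $m-t+1$ inputs $v_i$ padded with ones.
For the count, use $v_1,\dots,v_{q-1}$ padded with zeros.
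\end{proof}

\section{Factored MDPs with Large Scopes}

We now let the scope size grow.
A \emph{uniform rule} is a map $f:\Sigma^*\to[k]$, defined on words of all lengths, whose value does not change when the letter $0$ is inserted anywhere.
Thus $0$ marks an inactive parent.
Any function of the number of active parents with finitely many values is an example, but the order of the parents may also matter.
Let $f_m$ be the restriction of $f$ to $\Sigma^m$.
A group computes $f$ if it computes all $f_m$ with the same maps $\sigma$ and $\varphi$.
We prove the following dichotomy in Appendix~\ref{app:dichotomy}.

\begin{theorem}\label{thm:dichotomy}
Let $f$ be a uniform rule, and let the hidden factors follow $f_m$.
\begin{enumerate}
\item[(a)] If a finite $p$-group $G$ computes $f$, then for all $m\le n$ Level Sampling guarantees
\[
\E[\Reg]=\widetilde O\Bigl(u\sqrt{k(m+kW)(nW)^{|G|-1}DT}\Bigr).
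\]
\item[(b)] Otherwise, for every $C$ there is $m$ such that $N_{f_m}(n)\ge n^C$ for all large $n$.
Moreover, for infinitely many $n$ there is a known part with the following property.
For every algorithm and every $T\le n^C$, some deterministic FMDP with this known part and diameter at most $3$ gives
\[
\E[\Reg]\ge T/2 .
\]
These FMDPs have one reward factor and one hidden factor, whose table is known.
Every other state factor has at most $2+\log_2n$ parents and a table with at most $Wn$ rows.
\end{enumerate}
\end{theorem}

In case (b), no bound of the form $\mathrm{poly}(n,m,D)\,T^{1-\eta}$ holds for any $\eta>0$.
By Theorem~\ref{thm:lower}, the cost also persists as $T\to\infty$.
The value of $m$ given by our proof can be very large in terms of $C$.

\begin{proof}[Proof sketch]
Part (a) combines Lemma~\ref{lem:nrd-upper}(b) with Theorem~\ref{thm:upper}.
For part (b) we construct isolating programs with $L/c$ arbitrarily large, according to the syntactic monoid of $f$.
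We use Ramsey theory if the monoid is infinite, an idempotent if it is finite but not a group, and iterated commutators if it is a group but not nilpotent.

The remaining case is a nilpotent group whose order has two prime divisors $p\ne q$.
Let $\deg_pF$ be the degree of a Boolean function $F$ as a multilinear polynomial over $\F_p$.
\citet{bbr} write $\mathrm{OR}=F\vee F'$ with $\deg_pF$ and $\deg_qF'$ small.
But a rule may give the outcome $F=F'=1$ the same label as $F=F'=0$, and then the program is not isolating.
This happens for the rule that asks whether the number of ones is $2$, $3$ or $4$ modulo $6$, which is the exclusive-or of a test modulo $2$ and a test modulo $3$.
The next lemma removes the outcome $F=F'=1$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $p\ne q$ be primes.
For every sufficiently large square $L$ there are $F,F':\{0,1\}^L\to\{0,1\}$ such that $F+F'=\mathrm{OR}$ over the integers, and both $\deg_pF$ and $\deg_qF'$ are $O_{p,q}(L^{7/8})$.
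\end{lemma}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The Net and the Parameters}

Consider the FMDPs that agree with the known part and have diameter at most $D$.
Put two of them in the same cell if they have the same scopes and their table entries agree after rounding down to multiples of $1/(uWT^2)$.
Let $\cM$ contain one model from each cell, so that
\[
\ln|\cM|\le u\bigl(m\ln n+kW\ln(uWT^2+1)\bigr).
\]
Set
\begin{gather*}
\alpha=\tfrac1{256},\qquad \Gamma=\lceil\log_2(2uT/\alpha)\rceil,\qquad J=8uk\Gamma N_f(n),\qquad \gamma=\frac{\alpha}{128J},\\
\kappa=192\lceil\log_2T\rceil,\qquad K=\lceil\gamma^{-1}\ln(|\cM|T^2)\rceil,\qquad \epsilon=\sqrt{KD/T}.
\end{gather*}
We prove that $\E[\Reg]=O(\sqrt{KDT}\log^2T)$, which gives the theorem.
We may assume $T\ge2$ and $KD\le T$, since otherwise $\Reg\le T$ suffices.

The transitions of two models in one cell are within $T^{-2}$ in total variation.
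By \eqref{eq:bellman}, their optimal gains differ by at most $DT^{-2}$.
By coupling, the expected total rewards of any algorithm in the two models differ by at most $1$.
At a cost of $2$ in expected regret, we therefore assume that the true model $M^\star$ lies in $\cM$.
Let $j^\star$ be its level.

The next three lemmas concern a single episode, from an arbitrary fixed state and with an arbitrary fixed number of remaining steps, at most $T$.

\subsection{Failed Episodes}

\begin{lemma}\label{lem:self}
An episode of $M$, run in the environment $M$, fails with probability at most $1/8$.
\end{lemma}

\begin{proof}
Number the steps from $1$, and let $\pi_M$ run forever.
By \eqref{eq:bellman}, $\lambda^\star(M)-r(x^t)=Ph(x^t)-h(s^t)$.
The shortfall after $\tau$ steps is thus at most $D+Y_\tau$, where $Y_\tau=\sum_{t\le\tau}(Ph(x^t)-h(s^{t+1}))$ is a martingale.
Since $|h(s^t)-Ph(x^t)|\le1$,
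\[
\E Y_\tau^2=\sum_{t\le\tau}\E\bigl[h(s^{t+1})^2-(Ph(x^t))^2\bigr]
\le D^2+\sum_{t\le\tau}\E\bigl[h(s^t)^2-(Ph(x^t))^2\bigr]\le D^2+2D\tau .
\]
The shortfall is also at most $\tau$.
So failure at time $\tau$ implies $\tau>\kappa D$, and then $Y_\tau>\frac12\sqrt{\kappa D\tau}$.
By Kolmogorov's maximal inequality, failure at some $\tau\in(2^{g-1},2^g]$ has probability at most $3D2^g/(\kappa D2^{g-3})=24/\kappa$.
Sum over $g=1,\dots,\lceil\log_2T\rceil$.
\end{proof}

From now on the environment is $M^\star$.
Let $H(\mu,\nu)=1-\sum_w\sqrt{\mu(w)\nu(w)}$ be the squared Hellinger distance, and let $H_{M,i}(x)$ be its value for the distributions of factor $i$ at $x$ in $M$ and $M^\star$.
For the trajectory $\xi$ of an episode, define the \emph{evidence} against $M$ as
\[
V_M(\xi)=\sum_t\sum_{i\in U}H_{M,i}(x^t),
\]
and let $\Lambda_M(\xi)$ be the likelihood ratio of $M$ to $M^\star$.
The square root of the one-step likelihood ratio at $x$ has conditional mean $\psi_M(x)=\prod_{i\in U}(1-H_{M,i}(x))$, and
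\begin{equation}\label{eq:affinity}
1-\sum_{i\in U}H_{M,i}(x)\le\psi_M(x)\le\exp\Bigl(-\sum_{i\in U}H_{M,i}(x)\Bigr).
\end{equation}

\begin{lemma}\label{lem:evidence}
Let $\xi$ be an episode of $M$. Then
\begin{enumerate}
\item[(a)] $\E[\Lambda_{M'}(\xi)^{1/4}]\le1-\frac14\E[\min\{1,V_{M'}(\xi)\}]$ for every $M'\in\cM$;
\item[(b)] $\Pr[\xi\text{ fails}]\le\frac14+\Pr[V_M(\xi)>\alpha]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:affinity}, $\Lambda_{M'}^{1/2}\exp(V_{M'})$ is a supermartingale along the episode.
Cauchy--Schwarz gives $\E\Lambda_{M'}^{1/4}\le(\E\exp(-V_{M'}))^{1/2}$.
Now use $e^{-v}\le1-\frac12\min\{1,v\}$ and $\sqrt{1-v}\le1-v/2$.

(b) Truncate the episode just before the first transition that would raise $V_M$ above $\alpha$.
This is a stopping time, because the increment depends only on $x^t$.
Let $R_t$ be the square root of the likelihood ratio after $t$ steps, and let $R$ be its value at the end of the truncated episode.
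As $R_t^2$ is a nonnegative supermartingale, $\Pr[\sup_tR_t\ge v]\le v^{-2}$, and so $\E\sup_tR_t\le2$.
By \eqref{eq:affinity}, summing over the truncated episode,
\[
1-\E R=\E\sum_tR_{t-1}(1-\psi_M(x^t))\le2\alpha .
\]
The left side is the squared Hellinger distance between the laws of the truncated episode under $M$ and $M^\star$.
Their total variation distance is therefore at most $\sqrt{4\alpha}=1/8$.
The event that $\xi$ fails with $V_M(\xi)\le\alpha$ is determined by the truncated episode.
By Lemma~\ref{lem:self}, it has probability at most $1/8$ under $M$, and hence at most $1/4$ under $M^\star$.
\end{proof}

\subsection{Sharing the Evidence}

\begin{lemma}\label{lem:share}
Let $M$ and $M'$ be independent draws from any distribution on $\cM$, and let $\xi$ be an episode of $M$.
If $\Pr[V_M(\xi)>\alpha]\ge1/4$, then $\E[\min\{1,V_{M'}(\xi)\}]\ge4\gamma$.
\end{lemma}

\begin{proof}
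Draw independent copies $(M_b,\xi_b)$, $b\in[J]$, of $(M,\xi)$.
Call $b$ \emph{lonely} if
\[
V_{M_b}(\xi_b)>\alpha\qquad\text{and}\qquad\sum_{c\ne b}V_{M_c}(\xi_b)\le\alpha/4 .
\]
For a lonely $b$, there are a state-action pair $x_b$ in $\xi_b$ and a factor $i\in U$ with
\[
H_{M_b,i}(x_b)>\frac{\alpha}{2uT}+2\sum_{c\ne b}H_{M_c,i}(x_b),
\]
since otherwise summing over steps and factors gives $V_{M_b}(\xi_b)\le\alpha$.
Choose $g\in[\Gamma]$ with $2^{-g}<H_{M_b,i}(x_b)\le2^{1-g}$.
Then $H_{M_c,i}(x_b)<2^{-g}$ for all $c\neq b$.
Let $y=f(x_b[Z_i^\star])$ be the label of factor $i$ at $x_b$ in $M^\star$, and call $(i,g,y)$ the type of $b$.
Associate with $b$ the test
\[
\Bigl(Z_i^{M_b},\ \bigl\{y'\in[k]:H(\theta_i^{M_b}(y'),\theta_i^\star(y))>2^{-g}\bigr\}\Bigr).
\]
If $b$ and $c$ are lonely and have the same type, the test of $c$ fires at $x_b$ exactly when $H_{M_c,i}(x_b)>2^{-g}$, that is, when $c=b$.
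The tests of each type are thus non-redundant, and at most $u\Gamma kN_f(n)=J/8$ indices are lonely.

By symmetry, index $1$ is lonely with probability at most $1/8$.
So $\sum_{c\ne1}V_{M_c}(\xi_1)>\alpha/4$ with probability at least $1/8$.
It follows that $\sum_{c\ne1}\E[\min\{1,V_{M_c}(\xi_1)\}]\ge\alpha/32$.
Each of the $J-1$ terms equals the expectation in the statement.
\end{proof}

\begin{lemma}\label{lem:level}
The probability that $K$ episodes fail at level $j^\star$ is at most $1/T$.
\end{lemma}

\begin{proof}
Condition on reaching level $j^\star$.
Let $\Psi_e=\sum_{M\in\cM_{j^\star}}w(M)/w(M^\star)$ after $e$ episodes of this level.
Almost surely $w(M^\star)>0$, so $\Psi_e\ge1$, and $\Psi_0\le|\cM|$.

Condition further on the history before episode $e$.
Let $\mu$ be the sampling distribution, $\xi$ the episode, and $\phi$ its failure probability.
Then $\Psi_e/\Psi_{e-1}=\sum_{M'}\mu(M')\Lambda_{M'}(\xi)^{1/4}$, which has mean at most $1$ by Lemma~\ref{lem:evidence}(a).
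If $\phi>1/2$, then Lemma~\ref{lem:evidence}(b), Lemma~\ref{lem:share} and Lemma~\ref{lem:evidence}(a) bound the mean by $1-\gamma$.
In either case $\phi\,\E[\Psi_e/\Psi_{e-1}]\le1-\gamma$, so by Cauchy--Schwarz,
\[
\E\bigl[\ind{\xi\text{ fails}}\sqrt{\Psi_e}\bigr]\le\sqrt{1-\gamma}\,\sqrt{\Psi_{e-1}} .
\]
Iterating, the probability of $K$ failures is at most $\sqrt{|\cM|}\,(1-\gamma)^{K/2}\le1/T$.
\end{proof}

\subsection{Summing over Levels}

In expectation we may replace $r^t$ by $r(x^t)$.
The event in Lemma~\ref{lem:level} contributes at most $1$ to the expected regret.
Outside it, every step belongs to an episode at some level $j\le j^\star$.
Consider such an episode, with model $M$ and length $\tau$, and put $l=j^\star-j+1$.
Then $\lambda^\star(M^\star)-\lambda^\star(M)\le(2-l)\epsilon$, and the shortfall is at most $\sqrt{\kappa D\tau}+1$.
The regret of the episode is therefore at most
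\[
(2-l)\epsilon\tau+\sqrt{\kappa D\tau}+1\le2\epsilon\tau+\frac{\kappa D}{4l\epsilon}+1 .
\]
Each level has at most $K$ episodes, and $j^\star\le2/\epsilon$.
The total is at most
\[
2\epsilon T+\frac{K\kappa D}{4\epsilon}\Bigl(1+\ln\frac2\epsilon\Bigr)+\frac{2K}\epsilon=O\bigl(\sqrt{KDT}\log^2T\bigr).
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Construction}

Take a non-redundant family of $N$ tests on $A=\Sigma^{n-2}$.
Let $\phi_b(a)\in\{0,1\}$ indicate that test $b$ fires at $a$, and let $a_b$ be its witness.
Put
\[
\delta=\frac5D\le\frac18,\qquad \epsilon=\frac1{200}\sqrt{\frac{DN}T}\le\frac1{200N}.
\]
The state is $(y,z)\in\{0,1\}^2$, initially $(0,0)$, and we write $w=\max\{y,z\}$.
In the FMDP $M_b$, for $b\in[N]$, the next state is drawn by
\[
y'\sim\Ber\bigl(\delta(1+\epsilon\phi_b(a))\bigr),\qquad z'\sim\Ber\bigl((1-\delta)w\bigr).
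\]
The factor $y$ is hidden and follows $f$.
The factor $z$ makes $w$ a slow two-state chain, as in the lower bound of \citet{jaksch}.
There are $2N$ deterministic reward factors: $N$ copies of $w$, and $1-\frac{N\epsilon}{12}\phi_c(a)$ for each $c\in[N]$.
Thus, in every $M_b$,
\[
2r(s,a)=w+1-\frac\epsilon{12}\sum_{c=1}^N\phi_c(a).
\]

To bound the diameter, play any fixed action.
Every step leads to $(0,0)$ with probability at least $\delta/2$.
The chain leaves $(0,0)$ after at most $1/\delta$ steps in expectation, and it leaves to $(1,0)$.
Both states are therefore reached within expected time $3/\delta$.
Now take a target with $z=1$.
A step from a state with $w=1$ hits it with probability at least $\delta/2$, and falls to $(0,0)$ with probability at most $\delta$.
Until the target is hit, there are in expectation at most $2/\delta$ such steps and at most two falls, and hence at most three stays at $(0,0)$.
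So the diameter is at most $5/\delta=D$.

\subsection{Regret in Terms of Fired Tests}

Let $\mu=1/(2-\delta)\in[\frac12,\frac8{15}]$ and $v=1-(1-\delta)w\in[1-w,1]$.
Since $\Pr[w'=0]=(1-\delta-\delta\epsilon\phi_b(a))v$,
\begin{equation}\label{eq:drift}
\E[w'\mid s,a]-w=\delta\bigl(1-w/\mu+\epsilon\phi_b(a)v\bigr).
\end{equation}
Under the constant action $a_b$, the stationary means satisfy $\bar w=\mu(1+\epsilon\bar v)\le2/3$.
Hence $\bar v\ge1/3$ and $\bar w\ge\mu+\epsilon/6$.
Only one test fires at $a_b$, so $2\lambda^\star(M_b)\ge\mu+1+\epsilon/12$.

For an arbitrary algorithm, let $Q_c=\sum_{t=1}^T\phi_c(a^t)$, and let $\E_b$ denote expectation in $M_b$.
Summing \eqref{eq:drift} and using $w^1=0$ gives $\sum_t\E_bw^t\le\mu(T+\epsilon\E_bQ_b)$.
As $12\mu\le7$,
\begin{equation}\label{eq:counts}
\E_b[\Reg]\ge\frac\epsilon{24}\,\E_b\Bigl[T+\sum_cQ_c-7Q_b\Bigr].
\end{equation}
Stop the history when the algorithm first chooses an action that brings the total number of firings above $7T$, before it sees the transition.
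Let $\widetilde Q_c$ count the firings of test $c$ before that action, or in all $T$ steps if there is no such action.
Then $\sum_c\widetilde Q_c\le7T$.
If the history is stopped, the bracket in \eqref{eq:counts} is at least $T$, and otherwise $Q_b=\widetilde Q_b$.
In both cases the bracket is at least $T-7\widetilde Q_b$.

\subsection{Change of Measure}

Let $M_0$ have the same known part and $y'\sim\Ber(\delta)$.
We have $\mathrm{KL}(\Ber(\delta)\,\|\,\Ber(\delta+\delta\epsilon))\le2\delta\epsilon^2$.
By the chain rule, the divergence between the stopped histories in $M_0$ and $M_b$ is at most $2\delta\epsilon^2\E_0\widetilde Q_b$.
Pinsker's inequality gives $\E_b\widetilde Q_b\le\E_0\widetilde Q_b+T\epsilon(\delta\E_0\widetilde Q_b)^{1/2}$.
Averaging over $b$ and using concavity,
\[
\frac1N\sum_b\E_b\widetilde Q_b\le\frac{7T}N+T\epsilon\sqrt{\frac{7\delta T}N}\le\frac{7+\sqrt{35}}{200}\,T\le\frac T{14}.
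\]
For some $b$, therefore, $\E_b[\Reg]\ge\epsilon T/48\ge10^{-4}\sqrt{DNT}$.\qed

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

Part (a) is immediate from Lemma~\ref{lem:nrd-upper}(b) and Theorem~\ref{thm:upper}.
We prove part (b).

\subsection{Splitting OR Between Two Primes}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $L=b^2$.
We start from the functions of \citet{bbr}.
Let $P$ and $Q$ be the smallest powers of $p$ and $q$ that exceed $\sqrt b$.
For $v\in\{0,1\}^b$ of Hamming weight $|v|$, put
\[
\chi_p(v)=\ind{P\nmid|v|},\qquad\chi_q(v)=\ind{Q\nmid|v|}.
\]
Lemma~\ref{lem:nrd-upper}(b), applied to cyclic groups, gives $\deg_p\chi_p<P$ and $\deg_q\chi_q<Q$.
Since $PQ>b$,
\begin{equation}\label{eq:bbr}
\chi_p(v)=\chi_q(v)=0\iff v=0 .
\end{equation}
Divide the $L$ input bits into blocks $v^{(1)},\dots,v^{(b)}$ of size $b$, and define $y,z\in\{0,1\}^b$ by
\[
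y_i=\chi_p(v^{(i)}),\qquad z_i=\chi_q(v^{(i)}).
\]
The input is zero if and only if $y=z=0$.
In terms of the input bits, $\deg_py_i<P$ and $\deg_qz_i<Q$, while trivially $\deg_qy_i\le b$ and $\deg_pz_i\le b$.

We now apply \eqref{eq:bbr} a second time, to $y$, and let $z$ switch off almost all of the resulting monomials.
Expand
\[
1-\chi_p(y)\equiv\sum_{I\subseteq[b],\,|I|<P}c_I\,y^I\pmod p,\qquad\text{where } y^I=\prod_{i\in I}y_i .
\]
Let $r=\lceil b^{3/4}\rceil$ and $t=\lceil3b^{1/4}\rceil$.
For large $b$, the number of sets $I$ is at most $(b+1)^P\le2^{r/2}$.
Choose independent uniformly random linear maps $\Phi_I:\F_p^b\to\F_p^r$.
The probability that some nonzero $z\in\{0,1\}^b$ lies in $t$ of their kernels is at most
\[
2^b\bigl(2^{r/2}p^{-r}\bigr)^t\le2^{b-rt/2}<1.
\]
Fix maps for which every such $z$ lies in fewer than $t$ kernels, and define the Boolean functions
\begin{gather*}
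E(y,z)=\bigl(1-\chi_q(y)\bigr)\cdot\mathbb I\Bigl\{\sum_Ic_I\,y^I\,\ind{\Phi_Iz=0}\not\equiv0\pmod p\Bigr\},\\
F=1-E(y,z),\qquad F'=E(y,z)\,\ind{z\ne0}.
\end{gather*}

\emph{The sum.}
At $z=0$ every monomial is present, so $E(y,0)=(1-\chi_q(y))(1-\chi_p(y))=\ind{y=0}$ by \eqref{eq:bbr}.
Hence $F+F'=1-\ind{y=0,\,z=0}=\mathrm{OR}$.

\emph{The degree modulo $p$.}
By Fermat's little theorem, $\ind{\Phi_Iz=0}$ has degree at most $(p-1)r$ in $z$.
For fixed $y_0$, the function $E(y_0,\cdot)$ therefore has degree at most $(p-1)^2r$.
Writing $E=\sum_{y_0}\ind{y=y_0}E(y_0,z)$ and substituting the input bits gives
\[
\deg_pF\le bP+(p-1)^2rb=O(b^{7/4}).
\]

\emph{The degree modulo $q$.}
For fixed $z_0\ne0$, fewer than $t$ monomials are present.
So $E(\cdot,z_0)$ is the product of $1-\chi_q(y)$ and a function of at most $tP$ coordinates of $y$, and has degree at most $Q+tP$ over $\F_q$.
Writing $F'=\sum_{z_0\ne0}\ind{z=z_0}E(y,z_0)$ gives
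\[
\deg_qF'\le bQ+(Q+tP)b=O(b^{7/4}).\qedhere
\]
\end{proof}

\subsection{Isolating Programs}

\begin{lemma}\label{lem:classify}
If no finite $p$-group computes the uniform rule $f$, then for every $C$ some $f_m$ has a $c$-local isolating program on $L$ bits with $L/c>C$.
\end{lemma}

\begin{proof}
Call two words $w,w'$ equivalent if $f(swt)=f(sw't)$ for all words $s,t$.
The equivalence classes form a monoid $G$, the syntactic monoid of $f$, in which the letter $0$ is the identity.
The rule induces a map $\varphi:G\to[k]$, and by construction
\begin{equation}\label{eq:separate}
\text{for every }g\ne1\text{ there are }s,t\in G\text{ with }\varphi(sgt)\ne\varphi(st).
\end{equation}
By assumption, $G$ is not a finite $p$-group.
In the first three cases below we obtain $c=1$ for every $L$.

\emph{Case 1: $G$ is infinite.}
We use a Ramsey argument, as \citet{chatto} do for languages with a neutral letter.
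The finite unions theorem \citep{grs} states that for all $k$ and $L$ there is $R$ with the following property.
For every $k$-coloring of the nonempty subsets of a set of size at least $R$, there are disjoint nonempty sets $I_1,\dots,I_L$ whose nonempty unions all have the same color.

The monoid $G$ acts faithfully on the functions $w\mapsto f(sw)$, $s\in\Sigma^*$, so there are infinitely many such functions.
Two distinct ones, given by $s$ and $s'$, must agree on all words of length less than $R$.
Let $w$ be a shortest word with $f(sw)\ne f(s'w)$, so that $|w|\ge R$.
For a nonempty set $I$ of positions, let $w_I$ be $w$ with these positions replaced by $0$.
It is equivalent to a shorter word, so $f(sw_I)=f(s'w_I)$.
Color $I$ by this label, and take $I_1,\dots,I_L$ from the theorem.
Their color differs from one of $f(sw)$ and $f(s'w)$, say the first.
Let $\omega(v)$ be the word $sw$ with the positions $I_i$ of $w$ replaced by $0$ whenever $v_i=1$.
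This program is $1$-local and isolating.

In the remaining cases $G$ is finite.
By padding with $0$, we can represent all its elements by words of a common length.
Any product of elements of $G$, each depending on at most $c$ input bits, is then realized by a $c$-local program.

\emph{Case 2: $G$ is finite and not a group.}
Every element of a finite monoid has an idempotent power.
For a non-invertible element this gives an idempotent $g\ne1$.
With $s,t$ from \eqref{eq:separate}, the product $s\,g^{v_1}\cdots g^{v_L}t$ equals $st$ at $v=0$ and $sgt$ elsewhere.

\emph{Case 3: $G$ is a finite group that is not nilpotent.}
We use commutators, as is standard for programs over groups \citep{bst}.
For every $L$ there are $g_1,\dots,g_L$ whose iterated commutator $g=[\dots[[g_1,g_2],g_3],\dots,g_L]$ is not $1$.
Replace each $g_i$ by $g_i^{1-v_i}$.
The result is a product of elements that each depend on one bit, and it equals $g$ at $v=0$ and $1$ elsewhere.
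Multiply on the left and right by $s$ and $t$ from \eqref{eq:separate}.

\emph{Case 4: $G$ is a finite nilpotent group.}
Then $G$ is the direct product of its Sylow subgroups, at least two of which are nontrivial.
View $\varphi$ as a function on this product.
By \eqref{eq:separate}, it depends on every nontrivial coordinate.

We claim that at some point $g\in G$ there are two coordinates, each of which can be changed on its own so as to change $\varphi$.
Suppose not, and take a line in one coordinate direction on which $\varphi$ is not constant.
Every point of the line is sensitive to this coordinate, and so to no other.
Hence changing any one other coordinate gives a parallel line with the same values.
Repeating this argument reaches all parallel lines, so $\varphi$ depends on only one coordinate, a contradiction.

We thus have primes $p\ne q$ and elements $g_1$ of order $p^i$ and $g_2$ of order $q^j$ with
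\[
\varphi(gg_1)\ne\varphi(g),\qquad\varphi(gg_2)\ne\varphi(g).
\]
Take $F,F'$ from Lemma~\ref{lem:split}, and consider $g\,g_1^{F(v)}g_2^{F'(v)}$.
It equals $g$ at $v=0$, and either $gg_1$ or $gg_2$ elsewhere, so it is isolating.

It remains to write it as a local product.
Let $Y$ be an integer polynomial of degree $\deg_pF$ with $Y\equiv F\pmod p$ on $\{0,1\}^L$.
As $F$ is Boolean, $Y^{p^i}\equiv F\pmod{p^i}$.
Expanding $Y^{p^i}=\sum_Ia_Iv^I$ on $\{0,1\}^L$ gives $g_1^{F(v)}=\prod_Ig_1^{a_Iv^I}$, where each term depends on at most $|G|\deg_pF$ bits.
The same applies to $g_2^{F'(v)}$.
So $c=O(L^{7/8})$, and $L/c\to\infty$.
\end{proof}

\subsection{The Hard FMDPs}

Fix a program from Lemma~\ref{lem:classify} with $L/c>C$.
Lemma~\ref{lem:program} gives $N_{f_m}(n)\ge n^C$ for large $n$.
Let $g=2^j$, and take the scopes $Z_b$ and witnesses $x_a$ from \eqref{eq:family}, for $a,b\in[g]^L$.

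The state consists of a \emph{display} $\zeta\in\Sigma^{mg^c}$ and a bit $y$, which is the hidden factor and also the reward.
The action consists of a vector $\zeta^+\in\Sigma^{mg^c}$ and $Lj$ bits that encode an index $a\in[g]^L$.
In the FMDP $M_b$, the transitions are
\[
\zeta'=\begin{cases}x_a&\text{if }y=0,\\ \zeta^+&\text{if }y=1,\end{cases}
\qquad\qquad y'=\ind{f(\zeta[Z_b])=f(\omega(0))}.
\]
Only the scope of $y$ depends on $b$.
There are $n=2mg^c+Lj+1$ factors, so $g^L\ge2n^C$ for large $j$.
Each display factor reads $y$, one entry of $\zeta^+$ and $cj\le\log_2n$ index bits.
Its table has $2Wg^c\le Wn$ rows.

From any state, the next display can be set to any witness.
To reach a target $(\zeta^\circ,y^\circ)$, first display $x_b$.
Next, display $x_b$ if $y^\circ=1$, and another witness if $y^\circ=0$.
After this step $y=1$, so the third step can set the display to $\zeta^\circ$, while $y$ becomes $y^\circ$.
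The diameter is therefore at most $3$.
Displaying $x_b$ forever shows that $\lambda^\star(M_b)=1$.

Start with $y=0$ and a fixed witness $x_{a^0}$ on display, and draw $b$ uniformly.
Fix the random bits of the algorithm, and let $a^1,a^2,\dots$ be the indices it plays when $y$ stays $0$.
This sequence does not depend on $b$.
If $b\notin\{a^0,\dots,a^{T-1}\}$, then by induction $y$ stays $0$ throughout the first $T$ steps in $M_b$, and the regret is $T$.
For $T\le n^C$ this event has probability at least $1-T/g^L\ge1/2$.
Hence $\E[\Reg]\ge T/2$ in some $M_b$.\qed

\end{document}
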